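\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Majority Domination Number of Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of candidates is dominating if every other candidate loses a majority vote to one of its members.
We study elections in a finite-dimensional normed space, where an odd number of voters rank the candidates strictly by distance.
On a line one candidate dominates, and Lassota, Vetta and von Stengel showed that four candidates do in the plane under the Manhattan and infinity norms.
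Our main result is that a space has dominating sets of bounded size, for all numbers of voters and candidates, if and only if its unit ball is a polytope.
In every other space, every tournament is a majority tournament.
In dimension $D$, the worst-case size of a smallest dominating set is $2^{\Theta(D^2)}$ under the infinity norm and $2^{2^{\Theta(D)}}$ under the Manhattan norm.
In the plane it is exactly $4$ under both.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{election} has a finite set $\C$ of $m$ candidates and an odd number $n$ of voters, each with a strict ranking of $\C$.
Candidate $a$ \emph{beats} candidate $b$ if more than half of the voters prefer $a$ to $b$.
This relation is the \emph{majority tournament}.
A candidate who beats all others is a \emph{Condorcet winner}.
When there is none, one may look for a small set $S\subseteq\C$ to take its place. We call $S$ \emph{dominating} if
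\begin{equation}\label{eq:dom}
\forall b\in \C\setminus S\ \ \exists a\in S:\quad a \text{ beats } b .
\end{equation}
The least size of such a set is the \emph{domination number} of the election.

In general this number is unbounded. McGarvey~\cite{McG53} showed that every tournament is a majority tournament, and Erd\H{o}s~\cite{Erd63} found tournaments with domination number $\Omega(\log m)$.
Two relaxations of (\ref{eq:dom}) do allow sets of constant size.
In a \emph{Condorcet winning set}, defined by Elkind, Lang and Saffidine~\cite{ELS15}, the voters who oppose $b$ may support different members of $S$.
The least size of such a set, the \emph{Condorcet dimension}, is always at most $5$~\cite{CLR25,NSL25}.
In an \emph{approximately dominating set}~\cite{CRW25}, a single member of $S$ opposes $b$, but it needs only a $\frac12-\varepsilon$ fraction of the votes.

In this paper we keep condition (\ref{eq:dom}) as it is, and ask when the geometry of an election guarantees a small dominating set.

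\subsection{The Spatial Model of Voting}

In an election \emph{in} a normed space $X=(\R^D,\|\cdot\|)$, the voters and candidates are points, and each voter ranks the candidates by increasing distance. No voter may be equidistant from two candidates.
We let voters share a location, since a small perturbation would separate them.
Let $\gamma(X)$ be the supremum of the domination numbers of the elections in $X$.
We write $\ell_p^D$ for $\R^D$ with the $p$-norm. Thus $p=1$ gives the Manhattan norm and $p=\infty$ the infinity norm.

Black's median voter theorem~\cite{Black48} gives $\gamma(X)=1$ when $D=1$.
Lassota, Vetta and von Stengel~\cite{LVS24} proved that $\gamma(\ell_1^2)=\gamma(\ell_\infty^2)\le4$.
They cut the plane along two median lines and choose one candidate from each quadrant.
From this they deduce that the Condorcet dimension is at most $4$, and they ask about other norms.

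Subsequent work has concerned the Condorcet dimension. For the Euclidean plane, de Azevedo and Hennebelle~\cite{AH26} bounded it by $4$ and He~\cite{He26} by $3$.
Domination behaves differently.
Escoffier, Spanjaard and Tydrichov\'a~\cite{EST22} had shown that every tournament arises in the Euclidean plane, so $\gamma(\ell_2^2)=\infty$.
They also showed that under the Manhattan and infinity norms one can prescribe all the majorities between two sets of candidates in the plane.
When the number of voters is bounded, so is the domination number: Alon et al.~\cite{ABK06} proved the bound $O(n\log n)$; see~\cite{AY26} for recent work.
We are not aware of an earlier finite bound on $\gamma(X)$ for any space of dimension at least $3$.

\subsection{Our Results}

Call $X$ \emph{polyhedral} if its unit ball is a polytope. All spaces below are finite-dimensional. We prove the following.
\begin{itemize}
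\item The number $\gamma(X)$ is finite if and only if $X$ is polyhedral. If the unit ball has $2r$ facets, then $\gamma(X)=O(2^{r^2})$ (Theorem~\ref{thm:upper}). If $X$ is not polyhedral, then every tournament arises in $X$ (Theorem~\ref{thm:all}).
\item Under the infinity norm, $\gamma(\ell_\infty^D)=2^{\Theta(D^2)}$ (Theorems~\ref{thm:upper} and~\ref{thm:infty}).
\item Under the Manhattan norm, $\gamma(\ell_1^D)=2^{2^{\Theta(D)}}$ (Theorems~\ref{thm:upper} and~\ref{thm:manhattan}). So these two norms, which are isometric in the plane, are far apart in high dimension.
\item In the plane, $\gamma(\ell_1^2)=\gamma(\ell_\infty^2)=4$. Thus the dominating set of~\cite{LVS24} has the best possible size (Theorem~\ref{thm:plane}).
\item A family of tournaments arises in a single polyhedral space if and only if its members can be split into boundedly many parts, each the majority tournament of boundedly many voters (Theorem~\ref{thm:structure}).
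\end{itemize}

The upper bound, in Section~\ref{sec:upper}, comes from an ordinal median voter theorem for $r$ axes. It replaces the four quadrants of~\cite{LVS24} by the regions of a hyperplane arrangement.
Section~\ref{sec:tools} provides two tools for prescribing majorities, which yield the lower bounds in Sections~\ref{sec:infty}--\ref{sec:plane}.
Section~\ref{sec:embed} treats the non-polyhedral spaces and completes the classification.

\section{An Upper Bound on the Domination Number: Polyhedral Norms}\label{sec:upper}

The \emph{margin} $M(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$.

Fix linear orders $<_1,\dots,<_r$ on $\C$, called \emph{axes}.
A ranking is \emph{convex} if, for every candidate $a$, there is an axis on which all the candidates preferred to $a$ lie on the same side of $a$.
For $r=1$ this is single-peakedness. In general it is a form of the convexity of Richter and Rubinstein~\cite{RR19}.
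The first lemma extends the known observation that, under the Manhattan and infinity norms, only extreme candidates are ranked last~\cite{EST22b}.

\begin{lem}\label{lem:convex}
Let $\|z\|=\max_{1\le i\le r}|f_i(z)|$, where the $f_i$ are linear. Let axis $i$ order the candidates by the value of $f_i$, with ties broken arbitrarily. Then the ranking of every voter is convex.
\end{lem}
\begin{proof}
Given a voter $v$ and a candidate $a$, choose $g\in\{\pm f_1,\dots,\pm f_r\}$ with $g(a-v)=\|a-v\|$.
If $v$ prefers $b$ to $a$, then $g(b-v)\le\|b-v\|<g(a-v)$. Hence $g(b)<g(a)$.
\end{proof}

For distinct candidates $a,b$, define $\sigma(a,b)\in\{\pm1\}^r$ by setting its $i$th entry to $+1$ exactly when $a<_i b$.
Let $\kappa\le 2^{r-1}$ be the number of distinct pairs $\pm\sigma(a,b)$ that occur. We assume $m\ge2$, so $\kappa\ge1$.
We use the classical fact that $k\ge1$ hyperplanes through the origin cut $\R^d$ into at most
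\begin{equation}\label{eq:regions}
2\sum_{i=0}^{d-1}\binom{k-1}{i}\ \le\ 2k^{d-1}
\end{equation}
open regions.

\begin{thm}\label{thm:partition}
Suppose that every ranking in an election is convex with respect to the same $r$ axes.
Then $\C$ can be partitioned into at most $2\kappa^{r-1}\le 2^{(r-1)^2+1}$ parts with the following property.
Each part has a vector $\mu\in\mathbb Z^r$ with odd coordinate sum such that, for distinct $a,b$ in that part,
\[
a \text{ beats } b\quad\Longleftrightarrow\quad \ip{\mu}{\sigma(a,b)}>0 .
\]
\end{thm}
\begin{proof}
For a voter $v$ and a candidate $a$, take an axis $i$ as in the definition of convexity.
Let $g_v(a)$ be the unit vector $e_i$ if every candidate that $v$ prefers to $a$ lies below $a$ on this axis. Otherwise let $g_v(a)=-e_i$.
The product $\ip{g_v(a)}{\sigma(a,b)}$ equals $\pm1$, and when it equals $+1$ voter $v$ prefers $a$ to $b$.
Put $\mu(a)=\sum_v g_v(a)$. Summing over the voters gives $M(a,b)\ge\ip{\mu(a)}{\sigma(a,b)}$.
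We may exchange $a$ and $b$, so
\begin{equation}\label{eq:sandwich}
\ip{\mu(a)}{\sigma(a,b)}\ \le\ M(a,b)\ \le\ \ip{\mu(b)}{\sigma(a,b)} .
\end{equation}

Consider the $\kappa$ hyperplanes in $\R^r$ orthogonal to the vectors $\sigma(a,b)$.
Since $n$ is odd, the product of $\mu(c)$ with any vector in $\{\pm1\}^r$ is odd. Thus no $\mu(c)$ lies on one of these hyperplanes.
Partition the candidates $c$ according to the region that contains $\mu(c)$.
By (\ref{eq:regions}) there are at most $2\kappa^{r-1}$ parts.
In each part, let $\mu=\mu(c)$ for any one member $c$.
If $a$ and $b$ belong to this part, then both outer terms of (\ref{eq:sandwich}) have the sign of $\ip{\mu}{\sigma(a,b)}$. Hence so does $M(a,b)$.
\end{proof}

Inside one part, the whole electorate therefore acts like $r$ weighted voters. This lets us apply the argument of Alon et al.~\cite{ABK06}, which we include for completeness.

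\begin{lem}[\cite{ABK06}]\label{lem:vc}
Each part in Theorem~\ref{thm:partition} is dominated by $O(r\log 2r)$ of its own members.
\end{lem}
\begin{proof}
Restrict the tournament to the part. Let $N(b)$ consist of $b$ and the candidates that beat $b$.
We need a small set that meets every $N(b)$.
If $Z$ is a set of $h$ candidates, then $N(b)\cap Z$ is determined by the position of $b$ relative to $Z$ on each axis. There are at most $(2h+1)^r$ possibilities.
So $Z$ can be shattered only if $2^h\le(2h+1)^r$, and the sets $N(b)$ have VC-dimension $O(r\log 2r)$.

By the minimax theorem, there is a probability distribution on the candidates under which, for every $b$, those that beat $b$ weigh at least as much as those that $b$ beats.
Then every $N(b)$ has probability at least $\frac12$.
The $\varepsilon$-net theorem~\cite{HW87} states that a family of VC-dimension at most $h\ge1$, whose members all have probability at least $\frac12$, can be met by $O(h)$ points.
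\end{proof}

\begin{thm}\label{thm:upper}
An election whose rankings are all convex with respect to the same $r$ axes has domination number $O(2^{r^2})$.
Hence $\gamma(X)=O(2^{r^2})$ if the unit ball of $X$ is a polytope with $2r$ facets. Moreover,
\[
\gamma(\ell_\infty^D)=O\big(2^{D^2}\big)\qquad\text{and}\qquad \gamma(\ell_1^D)\le 2^{O(D^2 2^D)} .
\]
\end{thm}
\begin{proof}
Dominating each part separately takes $O(\kappa^{r-1}r\log 2r)=O(2^{r^2})$ candidates.
By Lemma~\ref{lem:convex} this applies to $X$. For $\ell_\infty^D$ we have $r=D$.

For $\ell_1^D$ we have $r=2^{D-1}$, and we use a better bound on $\kappa$.
Perturb the candidates, without changing any ranking, so that no $f_i$ takes the same value on two of them.
Then $\sigma(a,b)$ depends only on which region of the hyperplanes $\ker f_i\subset\R^D$ contains $b-a$.
By (\ref{eq:regions}), $\kappa\le r^{D-1}=2^{(D-1)^2}$. The stated bound follows.
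\end{proof}

For $r=2$ there are at most four parts. In each of them $|\mu_1|\ne|\mu_2|$, so one axis decides every contest and one candidate dominates the part. This recovers the bound of $4$ from~\cite{LVS24}.
The proof of Lemma~\ref{lem:convex} also works when each voter multiplies the $f_i$ by positive weights of their own. So the bound for the infinity norm holds even if voters disagree about the importance of the issues.

\begin{remark*}
If $\sigma(a,b)=\sigma(b,c)$, then $b$ lies between $a$ and $c$ on every axis. By convexity no voter ranks $b$ last of the three. Therefore
\begin{equation}\label{eq:between}
\sigma(a,b)=\sigma(b,c)\ \text{ and }\ a\text{ beats }b\quad\Longrightarrow\quad a \text{ and } b\text{ both beat }c .
\end{equation}
In particular, the majority tournament is a union of $2^r$ transitive relations.
Bousquet, Lochet and Thomass\'e~\cite{BLT19} proved that a tournament that is a union of $k$ transitive relations has domination number bounded in terms of $k$.
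This gives another proof of finiteness, with a bound doubly exponential in $r$.
\end{remark*}

\section{Prescribing Majorities: Blocks and Mirror Pairs}\label{sec:tools}

An \emph{$N$-block orientation} is a partition of a finite set of candidates into $N$ nonempty \emph{blocks}, together with a prescribed winner for each pair of candidates in different blocks.
An election \emph{realizes} it if the prescribed winners do win. We use the following variant of the random construction of Erd\H{o}s~\cite{Erd63}.

\begin{lem}\label{lem:random}
For all $N$ and $k$ there is an $N$-block orientation such that, for every block $A$ and every set $S$ of at most $k$ candidates outside $A$, more than $k$ members of $A$ beat all of $S$.
Consequently, if every $N$-block orientation can be realized in $X$, then $\gamma(X)\ge N$.
\end{lem}
\begin{proof}
Let each block consist of $k+1$ disjoint sets of size $h$, and choose the winners by independent fair coins.
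A given one of these sets has no member that beats all of a given $S$ with probability at most $(1-2^{-k})^h$.
The number of choices is polynomial in $h$, so the orientation exists for large $h$.
For the second statement take $k=N$. A set of fewer than $N$ candidates misses some block, and does not dominate it.
\end{proof}

An \emph{electorate} is a finite collection of voters with strict rankings, of either parity. Margins add when electorates are combined.
We say that an electorate \emph{isolates} $(a,b)$ if $M(a,b)>0$ and its margin is zero on every pair other than $\{a,b\}$.
Suppose that every ordered pair of candidates in different blocks can be isolated.
Then we can realize any orientation of these blocks in the manner of McGarvey~\cite{McG53}: take two copies of an isolating electorate for each prescribed win, and add one voter.

Our isolating electorates are built as follows. Let $H,w:\C\to\R$.
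A \emph{mirror pair} for $(H,w)$, with parameters $\theta^+$ and $\theta^-$, consists of two voters $v^+$ and $v^-$. Voter $v^\pm$ ranks the candidates by increasing value of
\begin{equation}\label{eq:loss}
\pm H(c)+|w(c)-\theta^\pm| .
\end{equation}
In the Manhattan plane with horizontal coordinate $w$ and vertical coordinate $H$, these are voters far below and far above the candidates.

Call a pair of candidates $a,b$ \emph{steep} if $|H(b)-H(a)|>|w(b)-w(a)|$, and \emph{flat} if the reverse strict inequality holds.
We always write a flat pair as $(a,b)$ with $w(a)<w(b)$. Its \emph{thresholds} are
\[
u^\pm(a,b)=\tfrac12\Big(w(a)+w(b)\pm\big(H(b)-H(a)\big)\Big).
\]
A set $P$ of flat pairs is \emph{crossing} if $u^+$ and $u^-$ order it strictly and in opposite ways.

\begin{lem}\label{lem:mirror}
Mirror pairs have the following properties.
\begin{enumerate}
\item[(a)] On a steep pair the two voters disagree, so their margin is $0$.
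\item[(b)] On a flat pair $(a,b)$, voter $v^\pm$ prefers $a$ if $\theta^\pm<u^\pm(a,b)$ and prefers $b$ if $\theta^\pm>u^\pm(a,b)$.
\item[(c)] Let $P$ be crossing, and let $J^\pm$ be nonempty open intervals containing $u^\pm(P)$.
We can choose $\theta^\pm\in J^\pm\setminus u^\pm(P)$ so that the margin is $0$ on all of $P$.
We can also choose them so that it takes a prescribed value $2$ or $-2$ on one prescribed pair of $P$, and is $0$ on the rest of $P$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $w(a)\le w(b)$. The quantity $|w(b)-\theta|-|w(a)-\theta|$ equals $w(b)-w(a)$ for $\theta\le w(a)$ and equals $w(a)-w(b)$ for $\theta\ge w(b)$. In between it equals $w(a)+w(b)-2\theta$. This gives (a) and (b).

For (c), list $P$ as $\pi_1,\dots,\pi_h$ with $u^+$ increasing, and hence $u^-$ decreasing.
For any $0\le i\le h$ we can choose $\theta^+$ so that $v^+$ prefers the second candidate on $\pi_1,\dots,\pi_i$ and the first on the rest.
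For any $0\le i'\le h$ we can choose $\theta^-$ so that $v^-$ prefers the first candidate on $\pi_1,\dots,\pi_{i'}$ and the second on the rest.
If $i=i'$, all margins on $P$ vanish. If $(i,i')$ is $(j-1,j)$ or $(j,j-1)$, the only nonzero one is $2$ or $-2$, respectively, on $\pi_j$.
\end{proof}

A mirror pair from (c) also affects the flat pairs outside $P$. The main task in each of the next three sections is to cancel these effects exactly.

\section{A Lower Bound on the Domination Number: Infinity Norm}\label{sec:infty}

We label the blocks by words of $L$ digits, each digit having $B$ bits. Every digit uses two coordinates. A further $2B$ coordinates cancel the unwanted effects for all the digits at once.

\begin{thm}\label{thm:infty}
Let $L,B\ge1$. Candidates partitioned into at most $2^{LB}$ blocks can be placed in $\ell_\infty^{2L+2B}$ so that every ordered pair in different blocks can be isolated.
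Hence $\gamma(\ell_\infty^D)\ge 2^{\lfloor D/4\rfloor^2}$.
\end{thm}
\begin{proof}
Let $q=2^B$, and give the blocks distinct labels in $\{0,\dots,q-1\}^L$. Write $(c_1,\dots,c_L)$ for the label of the block of $c$.
Choose numbers $\delta(c)\in(0,\frac14)$ such that the differences $\delta(b)-\delta(a)$, over ordered pairs with $a\ne b$, are all distinct.
For $1\le t\le L$ put
\[
w_t(c)=c_t,\qquad H_t(c)=\delta(c)+\sum_{s<t}c_s\,q^{t-s}.
\]

Next we define two rankings $O_j$ and $O'_j$ for each $0\le j<B$.
Write $x^{(j)}$ for the coefficient of $2^j$ in the binary expansion of a digit $x$.
List the digits with $x^{(j)}=0$ in increasing order, and separately list those with $x^{(j)}=1$ in decreasing order.
Concatenating the two lists, in the two possible ways, gives two orders on the digits.
Let $O_j$ and $O'_j$ rank the blocks lexicographically with respect to these two orders. Inside each block, let them be opposite to each other.

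\smallskip\noindent\emph{The placement.}
The coordinates of candidate $c$ are $H_t(c)+w_t(c)$ and $H_t(c)-w_t(c)$ for each $t$, and the positions of $c$ in $O_j$ and $O'_j$ for each $j$.
Let $R$ be large. Consider a voter whose two coordinates for $t$ are $\theta^\pm\mp R$ and $-\theta^\pm\mp R$, and whose other coordinates are $0$. Its distance to $c$ is
\[
R\pm H_t(c)+|w_t(c)-\theta^\pm| .
\]
So every mirror pair for $(H_t,w_t)$ is available.
The rankings $O_j$ and $O'_j$ are also available: put a voter at $-R$ in the corresponding coordinate and at $0$ in the others.

\smallskip\noindent\emph{The flat pairs.}
Fix $t$ and consider $(H_t,w_t)$.
If the labels of $a$ and $b$ differ before digit $t$, then $|H_t(b)-H_t(a)|>q-\frac14$ and the pair is steep.
If they agree in the first $t$ digits, then $w_t(a)=w_t(b)$ and $H_t(a)\ne H_t(b)$, so the pair is again steep.
The remaining pairs first differ in digit $t$, and they are flat.
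For $0\le k\le 2q-2$, let $P_{t,k}$ consist of those with $a_t+b_t=k$. On $P_{t,k}$ we have
\[
u^\pm(a,b)=\tfrac k2\pm\tfrac12\big(\delta(b)-\delta(a)\big).
\]
Thus $P_{t,k}$ is crossing, and its thresholds lie in $J_k=(\frac k2-\frac14,\frac k2+\frac14)$.
A mirror pair for $(H_t,w_t)$ with both parameters in $J_k$ has margin $2$ on $P_{t,k'}$ for $k'>k$, and margin $-2$ for $k'<k$.

\smallskip\noindent\emph{An electorate with all margins zero.}
For every $t$ and $k$, even if $P_{t,k}$ is empty, take one mirror pair for $(H_t,w_t)$ with parameters in $J_k$ and with margin $0$ on $P_{t,k}$. This is possible by Lemma~\ref{lem:mirror}(c).
Suppose $a$ and $b$ first differ in digit $t$, with $a_t<b_t$. The total margin of all these voters on $(a,b)$ is
\begin{equation}\label{eq:bits}
2(a_t+b_t)-2(2q-2-a_t-b_t)=4(a_t+b_t-q+1)=4\sum_{j=0}^{B-1}2^j\big(a_t^{(j)}+b_t^{(j)}-1\big).
\end{equation}
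Now consider the joint margin of $O_j$ and $O'_j$ on $(a,b)$.
It is $2$ if the bits $a_t^{(j)}$ and $b_t^{(j)}$ are both $0$, it is $-2$ if they are both $1$, and it is $0$ otherwise. That is, it equals $-2(a_t^{(j)}+b_t^{(j)}-1)$.
So adding $2^{j+1}$ copies of each of $O_j$ and $O'_j$, for every $j$, cancels (\ref{eq:bits}).
Inside a block the margins vanish as well.

Finally, let $(a,b)\in P_{t,k}$. By Lemma~\ref{lem:mirror}(c) we can move the parameters of the mirror pair for $t$ and $k$, within $J_k$, so that its margin on $(a,b)$ becomes $2$ or $-2$ and no other margin changes.
This isolates $(a,b)$ or $(b,a)$, as we choose.
For $D\ge4$, the bound on $\gamma(\ell_\infty^D)$ follows from Lemma~\ref{lem:random} with $L=B=\lfloor D/4\rfloor$. For $D<4$ it is trivial.
\end{proof}

\section{A Lower Bound on the Domination Number: Manhattan Norm}\label{sec:manhattan}

For the Manhattan norm, the blocks are the leaves of a binary tree of exponential depth. Each level of the tree branches in the direction of a different orthant. This makes the coordinates order the tree in enough different ways to cancel the unwanted effects.

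\begin{thm}\label{thm:manhattan}
Let $d\ge3$ be odd and let $L=2^{d-1}$. Candidates partitioned into $2^L$ blocks can be placed in $\ell_1^{2d}$ so that every ordered pair in different blocks can be isolated.
Hence $\gamma(\ell_1^D)\ge 2^{2^{(D-5)/2}}$ for $D\ge6$.
\end{thm}

We first describe the placement. Let $\eta_1,\dots,\eta_L$ be the vectors in $\{\pm1\}^d$ with first entry $+1$.
No two are parallel. So we can choose $y_1,\dots,y_L\in\R^d$ such that $\ip{\eta_s}{y_j}=0$ exactly when $s=j$.

Identify the blocks with the leaves of a complete binary tree of depth $L$. By a \emph{node} we mean an internal node. The nodes have levels $1,\dots,L$, and the root has level $1$.
Give the nodes and the candidates distinct positive integers $\iota(\cdot)$, in order of increasing level, with the candidates last.
To each node $\nu$ of level $j$ and each candidate $c$ we assign a \emph{term} in $\R^d\times\R^d$:
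\[
z_\nu=\big(\varepsilon^{2\iota(\nu)}y_j,\ \varepsilon^{2\iota(\nu)+1}\eta_j\big),\qquad
z_c=\big(\varepsilon^{2\iota(c)}e_1,\ 0\big).
\]
Place $c$ at $z_c+\sum z_\nu$, where the sum is over the nodes $\nu$ that have $c$ in their right subtree.
Here $\varepsilon>0$ is small enough for the finitely many comparisons below.
We say that $(a,b)$ \emph{splits at} $\nu$ if $a$ is in the left subtree of $\nu$ and $b$ is in the right subtree.

Fix a level $s$ and an index $1\le i\le d$.
Since $d-1$ is even, there is a vector $\rho$ with $\rho_i=0$, all other entries $\pm1$, and $\ip{\rho}{\eta_s}=0$.
Define linear functions on $\R^d\times\R^d$ by
\[
H(y,x)=\ip{\eta_s}{y}+\ip{\rho}{x},\qquad w(y,x)=\eta_{s,i}\,x_i .
\]
For large $R$, the voter at $(\mp R\eta_s,\ \mp R\rho+\eta_{s,i}\theta^\pm e_i)$ has distance $(2d-1)R\pm H(c)+|w(c)-\theta^\pm|$ to $c$.
So all mirror pairs for $(H,w)$ are available. We call them \emph{$(s,i)$-mirror pairs}.

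\begin{claim}\label{claim:tree}
For these functions $H$ and $w$, the following hold.
\begin{enumerate}
\item[(a)] If $(a,b)$ splits at a node of level $s$, then it is flat and $w(a)<w(b)$. All other pairs are steep.
\item[(b)] The pairs that split at one node of level $s$ form a crossing set.
\item[(c)] Let $\alpha$ be a node of level $j<s$. If $\eta_{s,i}\eta_{j,i}=1$, then all thresholds of flat pairs in the right subtree of $\alpha$ exceed all thresholds of flat pairs in its left subtree. Otherwise the reverse holds.
\end{enumerate}
\end{claim}
\begin{proof}
The term of a node $\nu$ of level $s$ has $H=0$ and $w=\varepsilon^{2\iota(\nu)+1}$.
Call all other terms \emph{ordinary}. An ordinary term with number $\iota$ has $|H|=\Theta(\varepsilon^{2\iota})$ and $|w|=O(\varepsilon^{2\iota+1})$.

(a) The vector $b-a$ is a sum of distinct terms with coefficients $\pm1$.
If $(a,b)$ splits at $\nu$, the term with the least number is $z_\nu$, and its coefficient is $+1$. If $a$ and $b$ share a block, it is the term of a candidate.
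When this term is ordinary, the pair is steep.
Otherwise $w(b-a)=(1+o(1))\,\varepsilon^{2\iota(\nu)+1}$ and $H(b-a)=O(\varepsilon^{2\iota(\nu)+2})$.

(b) Let $(a,b)\ne(a',b')$ both split at a node $\nu$ of level $s$. Then
\[
2\big(u^\pm(a,b)-u^\pm(a',b')\big)=w\big((b-b')+(a-a')\big)\pm H\big((b-b')-(a-a')\big).
\]
The terms of $a-a'$ come from the left subtree of $\nu$, and those of $b-b'$ from the right subtree.
So both arguments on the right are signed sums of the same nonempty set of ordinary terms.
If $\iota$ is the least number in this set, the $H$-part has order exactly $\varepsilon^{2\iota}$, and the $w$-part is $O(\varepsilon^{2\iota+1})$.
Thus the two differences are nonzero and have opposite signs.

(c) Take a threshold from the right subtree of $\alpha$ and subtract one from the left subtree.
The terms of the proper ancestors of $\alpha$ cancel. What remains is $w(z_\alpha)+O(\varepsilon^{2\iota(\alpha)+2})$, and $w(z_\alpha)=\eta_{s,i}\eta_{j,i}\,\varepsilon^{2\iota(\alpha)+1}$.
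\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:manhattan}]
Call an antisymmetric function on pairs of candidates \emph{attainable} if some positive multiple of it is the margin of an electorate.
Attainable integer-valued functions are closed under nonnegative rational combinations.

Fix $s$. For a node $\alpha$ of level at most $s$, let $\chi_\alpha$ be the antisymmetric function that equals $1$ on each pair splitting at a level-$s$ node in the subtree rooted at $\alpha$, and that vanishes outside these pairs and their reverses.
We show by induction on the level of $\alpha$ that both $\chi_\alpha$ and $-\chi_\alpha$ are attainable.

An $(s,i)$-mirror pair with parameters below all thresholds has margin $2\chi_{\rm root}$. With parameters above all thresholds it has margin $-2\chi_{\rm root}$. This settles level $1$.

Suppose the statement holds at level $j<s$. Let $\alpha$ have level $j$, let $\beta$ be either child of $\alpha$, and let $\beta'$ be the other.
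Since $\eta_s\ne\pm\eta_j$, the product $\eta_{s,i}\eta_{j,i}$ takes both signs as $i$ varies.
By Claim~\ref{claim:tree}(c) we can choose $i$ so that the thresholds under $\beta$ exceed those under $\beta'$.
Take an $(s,i)$-mirror pair with both parameters strictly between these two sets of thresholds.
Let $\alpha'$ be another node of level $j$. By Claim~\ref{claim:tree}(c), applied to the last common ancestor of $\alpha$ and $\alpha'$, the thresholds under $\alpha'$ lie all above or all below those under $\alpha$.
The margin of our mirror pair is therefore
\[
2\chi_\beta-2\chi_{\beta'}+\sum_{\alpha'\neq\alpha}\pm2\chi_{\alpha'} .
\]
By induction we can cancel the sum and add $2\chi_\alpha=2\chi_\beta+2\chi_{\beta'}$. So $\chi_\beta$ is attainable.
By symmetry $\chi_{\beta'}$ is attainable, and then so is $-\chi_\beta=\chi_{\beta'}-\chi_\alpha$. This completes the induction.

Now let $(a,b)$ split at a node $\nu$ of level $s$, and take $i=1$.
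By Claim~\ref{claim:tree}(c), some open interval contains the thresholds of the pairs that split at $\nu$ and no other thresholds.
By Claim~\ref{claim:tree}(b) and Lemma~\ref{lem:mirror}(c), a mirror pair with parameters in this interval has a prescribed margin $\pm2$ on $(a,b)$, and margin $0$ on the other pairs that split at $\nu$.
On the remaining pairs its margin is $\sum\pm2\chi_{\nu'}$, where $\nu'$ runs over the other nodes of level $s$.
Cancelling this sum isolates $(a,b)$ or $(b,a)$, as we choose.

By Lemma~\ref{lem:random}, $\gamma(\ell_1^{2d})\ge2^{2^{d-1}}$. For $D\ge6$, take the largest odd $d\le D/2$. It satisfies $d-1\ge(D-5)/2$.
\end{proof}

\section{A Lower Bound on the Domination Number: The Plane}\label{sec:plane}

\begin{thm}\label{thm:plane}
$\gamma(\ell_1^2)=\gamma(\ell_\infty^2)=4$.
\end{thm}

The two planes are isometric, and the upper bound is that of~\cite{LVS24}. We define a tournament $T$ with no dominating set of size $3$, and then realize it in the Manhattan plane.

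There are sixteen blocks $(i,\ell)$, where $i\in\mathbb Z_4$ and $\ell\in\{-3,-1,1,3\}$. The \emph{group} $G_i$ is the union of the four blocks with first index $i$.
Take the blocks from Lemma~\ref{lem:random} with $N=16$ and $k=3$, but keep its prescribed winners only between the opposite groups $G_i$ and $G_{i+2}$.
Give each candidate in block $(i,\ell)$ a real \emph{value} within $\frac1{10}$ of $\ell$, with all values linearly independent over $\mathbb Q$.
Complete $T$ by two rules.
\begin{enumerate}
\item[(i)] A candidate of value $s$ in $G_i$ beats a candidate of value $t$ in $G_{i+1}$ exactly when $2s+t>0$.
\item[(ii)] Inside a group, the smaller value wins.
\end{enumerate}
The outcome in (i) depends only on the two blocks, because $2\ell+\ell'$ is always odd.

\begin{lem}\label{lem:T}
No three candidates dominate $T$.
\end{lem}
\begin{proof}
Suppose $S$ is dominating and $|S|\le3$.
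By Lemma~\ref{lem:random}, each block $(i,\ell)$ has a member outside $S$ that beats all of $S\cap G_{i+2}$.
So $S$ must meet a block of one of the forms
\begin{equation}\label{eq:cover}
(i,s)\text{ with }s\le\ell,\qquad (i-1,s)\text{ with }2s+\ell>0,\qquad (i+1,t)\text{ with }2\ell+t<0 .
\end{equation}
These conditions are invariant under rotation of $i$, so we may assume that $S$ misses $G_0$.

Applied to $(0,3)$, condition (\ref{eq:cover}) gives a member of $S$ in a block $(3,z)$ with $z\ge-1$.
Applied to $(1,3)$, it gives a member in some block $(1,x)$.
Applied to $(3,-3)$, it gives a member in $(3,-3)$ or in $(2,3)$. These are the three members of $S$.

If the third lies in $(3,-3)$, then the condition for $(1,-3)$ forces $x=-3$, and the condition for $(2,3)$ fails.
If the third lies in $(2,3)$, then the condition for $(1,-1)$ forces $x\le-1$, and the condition for $(2,1)$ fails.
\end{proof}

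\begin{proof}[Proof of Theorem~\ref{thm:plane}]
For a small $\varepsilon>0$, place the candidate of value $s$ in $G_i$ at $p_i+\varepsilon s\,z_i$.
The table gives the centres $p_i$ and the directions $z_i$, together with four voters $v_i$ and four constants $\lambda_i$.
\[
\begin{array}{c|c|c|c|c|c}
i&p_i&z_i&v_i&\text{distances from $v_i$ to }p_0,p_1,p_2,p_3&\lambda_i\\\hline
0&(1,1)&(0,4)&(11/2,\,5/2)&6,\ 6,\ 7,\ 8&2\\
1&(10,4)&(17,-15)&(11,-1)&12,\ 6,\ 6,\ 10&16\\
2&(7,-3)&(0,-16)&(6,-5)&11,\ 13,\ 3,\ 3&8\\
3&(4,-4)&(-68,-60)&(0,-3)&5,\ 17,\ 7,\ 5&4
\end{array}
\]
Mirror pairs are available both for $(H,w)=(y,x)$ and for $(H,w)=(x,y)$.
Each pair of centres is flat for one choice and steep for the other. The doubled thresholds $(2u^+,2u^-)$ of the flat pairs are as follows.
\[
\begin{array}{l|lll}
w=x&(p_0,p_2):\ (4,12)&(p_3,p_2):\ (12,10)&(p_0,p_1):\ (14,8)\\
w=y&(p_3,p_0):\ (-6,0)&(p_2,p_1):\ (4,-2)&(p_3,p_1):\ (6,-6)
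\end{array}
\]

\smallskip\noindent\emph{Corrections.}
Each row is a crossing set. Apply Lemma~\ref{lem:mirror} to the four centres, and then let $\varepsilon$ be small.
For any two groups we obtain a mirror pair with constant margin $2$ between them, in either direction, and margin $0$ between any other two groups.
Hence any constant even margin between two groups can be cancelled. For now we ignore the margins inside the groups.

\smallskip\noindent\emph{Adjacent groups.}
Voter $v_i$ has the same distance $\Delta$ to $p_i$ and to $p_{i+1}$.
Its distance to the candidate of value $s$ in $G_i$ is $\Delta-2\lambda_i\varepsilon s$, and its distance to the candidate of value $t$ in $G_{i+1}$ is $\Delta+\lambda_i\varepsilon t$.
So $v_i$ votes by rule (i) between these groups.
It has no other tie between centres, so its vote between any other two groups is constant.
Take two copies of each $v_i$, and cancel these constant margins.

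\smallskip\noindent\emph{Opposite groups.}
For a value $s$ in $G_0$ and a value $t$ in $G_2$, the doubled thresholds are
\[
\big(4-4\varepsilon(s+4t),\ \ 12+4\varepsilon(s+4t)\big).
\]
For a value $s$ in $G_3$ and a value $t$ in $G_1$, they are
\[
\big(6+2\varepsilon(4s+t),\ \ -6-32\varepsilon(4s+t)\big).
\]
Thus $G_0\times G_2$ and $G_3\times G_1$ are crossing sets.
For each pair in one of these sets, Lemma~\ref{lem:mirror}(c) gives a mirror pair with margin $2$ for the winner in $T$ and margin $0$ on the rest of the set.
We may take its parameters within $\frac14$ of the thresholds of the two centres.
Its margin between any other two groups is then constant and even, and we cancel it.

\smallskip
Now every win of $T$ between different groups has margin $2$. Add one voter.
No two candidates lie on a line of slope $\pm1$, so their bisectors have empty interior. A small perturbation of the voters therefore makes all rankings strict while preserving these wins.

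It remains to check rule (ii). The axes of Lemma~\ref{lem:convex} are given by $x+y$ and $x-y$. From the table, each of these two functions has the same sign on $z_i$ as on $p_i-p_{i-1}$.
Let $b,c\in G_i$, where $b$ has the smaller value, and take $a$ in block $(i-1,3)$.
Then $\sigma(a,b)=\sigma(b,c)$, and $a$ beats $b$ by rule (i). By (\ref{eq:between}), $b$ beats $c$.
So the majority tournament is $T$, and Lemma~\ref{lem:T} completes the proof.
\end{proof}

\section{Embedding Tournaments in a Normed Space}\label{sec:embed}

We now show that nothing like Theorem~\ref{thm:upper} holds for any other norm. The Euclidean case is due to Escoffier et al.~\cite{EST22}. The general case needs neither smoothness nor strict convexity.

\begin{thm}\label{thm:all}
If a finite-dimensional normed space $X$ is not polyhedral, then every tournament is the majority tournament of an election in $X$. In particular, $\gamma(X)=\infty$.
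\end{thm}
\begin{proof}
The norm is convex, so it is differentiable on a dense set. Let $\Gamma$ be the set of its derivatives at these points, viewed as linear functions.
If $\Gamma$ were finite, then $\|z\|=\max_{g\in\Gamma}g(z)$ would hold on a dense set, and hence everywhere. As $X$ is not polyhedral, $\Gamma$ is infinite.

The derivative at $u$ is the only $g$ in the dual unit ball with $g(u)=\|u\|$. It is therefore an extreme point of that ball, and so no line contains three members of $\Gamma$.
It follows that we can choose distinct $g_1,\dots,g_m\in\Gamma$ whose $\binom m2$ differences are pairwise non-parallel.
Indeed, each new member need only avoid the earlier members, and the finitely many lines that pass through an earlier member in the direction of an earlier difference.

Let $u_i$ be a unit vector at which the derivative is $g_i$, and place candidate $c_i$ at $-u_i$.
As $\delta\to0^+$, the distance from a voter at $\delta z$ to $c_i$ is
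\[
\|u_i+\delta z\|=1+\delta\,g_i(z)+o(\delta).
\]
So whenever the numbers $g_i(z)$ are distinct, some voter ranks the candidates by increasing $g_i(z)$.

Fix $i\ne j$. The differences have distinct kernels, so there is a $z$ with $g_i(z)=g_j(z)$ and with no other equality among $g_1(z),\dots,g_m(z)$.
Choose a sufficiently small $z'$ with $g_i(z')<g_j(z')$.
The voters given by $z+z'$ and $-z+z'$ both prefer $c_i$ to $c_j$, and they disagree on every other pair. Thus they isolate $(c_i,c_j)$.
Every ordered pair can be isolated, so every tournament arises. By Lemma~\ref{lem:random}, $\gamma(X)=\infty$.
\end{proof}

Finally, we show that the partition in Theorem~\ref{thm:partition} is, up to the values of the constants, the only restriction that polyhedral norms place on majority rule.
Call a tournament \emph{$k$-decomposable} if its vertices can be split into at most $k$ parts, each inducing the majority tournament of an election with at most $k$ voters.

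\begin{thm}\label{thm:structure}
For a family $\mathcal T$ of tournaments, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a finite-dimensional polyhedral space in which every member of $\mathcal T$ arises.
\item[(b)] There is a $k$ such that every member of $\mathcal T$ is $k$-decomposable.
\item[(c)] There is a $D$ such that every member of $\mathcal T$ arises in $\ell_\infty^D$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (a), and let the unit ball have $2r$ facets. Theorem~\ref{thm:partition} bounds the number of parts in terms of $r$.
The integer vectors $\mu$ with odd coordinate sum define only finitely many functions $\sigma\mapsto\operatorname{sign}\ip{\mu}{\sigma}$ on $\{\pm1\}^r$. Fix one such $\mu$ for each function.
A part governed by $\mu$ is induced by $\sum_i|\mu_i|$ voters, of whom $|\mu_i|$ rank along axis $i$ or along its reverse, according to the sign of $\mu_i$. This number is odd and is bounded in terms of $r$. So (b) holds.

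Assume (b). We may take $k$ to be odd. By adding pairs of opposite rankings, we may suppose that each part is induced by exactly $k$ rankings.
Concatenating these over the parts gives $k$ rankings of all the candidates.
Choose $L,B\ge1$ with $2^{LB}\ge k$, and use the placement of Theorem~\ref{thm:infty} with the parts as blocks.
Append $k$ coordinates that record the positions in the $k$ rankings. For large $R$, the voters of that theorem keep their preferences, and the $k$ new rankings become available too.
Take one voter for each new ranking, and $k+1$ copies of an isolating electorate for each win between different parts.
The number of voters is odd, and the majority tournament is the required one. So (c) holds with $D=2L+2B+k$.

Clearly (c) implies (a).
\end{proof}

\section{Conclusion}

A finite-dimensional normed space either has dominating sets of bounded size or admits every tournament, and the first case occurs exactly when its unit ball is a polytope.
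For the infinity norm we determined $\log\gamma$ up to a constant factor, and for the Manhattan norm we did the same for $\log\log\gamma$.
The leading constants remain open. Asymptotically, $\log_2\gamma(\ell_\infty^D)/D^2$ lies between $\frac1{16}$ and $1$, and $\log_2\log_2\gamma(\ell_1^D)/D$ lies between $\frac12$ and $1$.

Our lower bounds concern dominating sets and do not carry over to Condorcet winning sets.
In particular, we do not settle whether the Condorcet dimension is at most $4$ in every normed plane, as asked in~\cite{LVS24}.
Theorem~\ref{thm:all} shows that the route taken there, through a dominating set, can succeed only when the unit ball is a polygon.

\end{document}
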